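# Automatic Relevance Determination as MAP Estimation: A Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wipf and Nagarajan showed that automatic relevance determination (ARD), although defined through a marginal likelihood, computes a *maximum a posteriori* (MAP) estimate under a penalty that is concave and non-decreasing in the coefficient magnitudes. The proofs of this concavity known to us pass to a dual representation of a log-determinant and then solve an inner minimization problem. This paper shows that neither step is needed. Once each prior variance is measured in units of the magnitude of its own coefficient, concavity and monotonicity can be read off the definition of the penalty. The whole theorem then follows from one substitution and one completed square, for every dictionary and with pruned features included. The substitution also yields strict concavity for a large class of overcomplete dictionaries. Separately, we use standard methods to give a precise statement and complete proof of the companion convergence theorem for re-weighted $\ell_1$ minimization.

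## 1 Introduction

Consider observations $\boldsymbol y\in\mathbb R^n$ produced by the linear model

$$\boldsymbol y=\Phi\boldsymbol x+\boldsymbol\epsilon, \tag{1}$$

where the dictionary $\Phi\in\mathbb R^{n\times m}$ has columns $\boldsymbol\phi_i$ and the noise is $\mathcal N(0,\lambda I)$ with $\lambda>0$. ARD, in the form known as sparse Bayesian learning (SBL) [5, 10], gives the weights independent priors $x_i\sim\mathcal N(0,\gamma_i)$. The data then have covariance $\Sigma(\boldsymbol\gamma)\triangleq\lambda I+\sum_i\gamma_i\boldsymbol\phi_i\boldsymbol\phi_i^T$, and the variances are learned by minimizing

$$\mathcal L(\boldsymbol\gamma)\triangleq f(\boldsymbol\gamma)+\boldsymbol y^T\Sigma(\boldsymbol\gamma)^{-1}\boldsymbol y,\qquad f(\boldsymbol\gamma)\triangleq\log\det\Sigma(\boldsymbol\gamma), \tag{2}$$

over $\boldsymbol\gamma\ge0$. (Vector inequalities, powers and absolute values are taken entrywise.) A minimizer $\boldsymbol\gamma_*$ gives the estimate

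$$\boldsymbol x_{\rm ARD}=\boldsymbol\mu(\boldsymbol\gamma_*),\qquad \boldsymbol\mu(\boldsymbol\gamma)\triangleq{\rm diag}[\boldsymbol\gamma]\,\Phi^T\Sigma(\boldsymbol\gamma)^{-1}\boldsymbol y. \tag{3}$$

The central result of Wipf and Nagarajan [12, Theorem 2] makes two assertions about this estimate. First, it solves a penalized least-squares problem in $\boldsymbol x$. Second, the penalty is concave and non-decreasing in the magnitudes of the weights, which explains why ARD prunes features.

The first assertion follows by exchanging two minimizations, and we retain that argument from [12]. The second is less immediate, because the penalty is defined as an infimum of functions that are *convex* in $|\boldsymbol x|$. Its proof is only indicated in [12]. The property has since been restated and generalized [13, 14, 15], and it remains in use [9]. The simplest written-out proof we know uses concave duality to replace $f$ with a family of hyperplanes; see [7, Appendix D], or [16] for a scalar version.

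Section 2 proves the full theorem with a change of variables in place of the duality argument. That section is self-contained and is the main contribution of this paper. Section 3 treats the convergence theorem of [12], whose statement needs a qualification. Section 4 records further consequences of the change of variables.

## 2 Relating ARD to MAP Estimation by Rescaling

The penalty of [12] is the concave conjugate of $h(\boldsymbol\gamma^{-1})\triangleq-f(\boldsymbol\gamma)$, evaluated at $\boldsymbol x^2$. By definition this is

$$h^*(\boldsymbol x^2)=\inf_{\boldsymbol\gamma>0}\left[\sum_i\frac{x_i^2}{\gamma_i}+f(\boldsymbol\gamma)\right]. \tag{4}$$

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. For fixed $\boldsymbol x$, the bracket is then a continuous map from $\mathbb R^m_+$ to $(-\infty,\infty]$, so the infimum may equally be taken over $\boldsymbol\gamma\ge0$.

### 2.1 Two Elementary Facts

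The following facts are classical (see [3] for the concavity of $\log\det$), and the earlier proofs use both. We verify them for completeness.

**Lemma 1.** The function $f$ is concave and non-decreasing on $\mathbb R_+^m$. If no column of $\Phi$ is zero, then $f(\boldsymbol\gamma)\to\infty$ as $\|\boldsymbol\gamma\|\to\infty$.

To see this, take $\boldsymbol\gamma,\boldsymbol\gamma'\ge0$ with covariances $\Sigma,\Sigma'$, and let $\eta_j>-1$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Then

$$f\big(\boldsymbol\gamma+s(\boldsymbol\gamma'-\boldsymbol\gamma)\big)=f(\boldsymbol\gamma)+\sum_j\log(1+s\eta_j),\qquad 0\le s\le1. \tag{5}$$

This is concave in $s$. It is non-decreasing when $\boldsymbol\gamma'\ge\boldsymbol\gamma$, since then every $\eta_j\ge0$. Lowering all variances but one to zero now gives $f(\boldsymbol\gamma)\ge n\log\lambda+\log(1+\gamma_i\|\boldsymbol\phi_i\|_2^2/\lambda)$ for each $i$. ∎

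**Lemma 2.** For all $\boldsymbol\gamma\ge0$ and all $\boldsymbol x$, with $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\gamma)$,

$$\begin{aligned}\mathcal L(\boldsymbol\gamma,\boldsymbol x)&\triangleq\frac1\lambda\|\boldsymbol y-\Phi\boldsymbol x\|_2^2+\sum_i\frac{x_i^2}{\gamma_i}+f(\boldsymbol\gamma)\\&=\mathcal L(\boldsymbol\gamma)+\frac1\lambda\|\Phi(\boldsymbol x-\boldsymbol\mu)\|_2^2+\sum_i\frac{(x_i-\mu_i)^2}{\gamma_i}.\end{aligned} \tag{6}$$

Hence $\mathcal L(\boldsymbol\gamma,\boldsymbol x)\ge\mathcal L(\boldsymbol\gamma)$, with equality exactly when $\boldsymbol x=\boldsymbol\mu$.

If $\gamma_i=0\ne x_i$ for some $i$, both sides are infinite. Otherwise $x_i=\mu_i=0$ wherever $\gamma_i=0$, and those indices can be dropped. Put $\boldsymbol u=\Sigma^{-1}\boldsymbol y$, so that $\mu_i=\gamma_i\boldsymbol\phi_i^T\boldsymbol u$ and $\boldsymbol y-\Phi\boldsymbol\mu=\lambda\boldsymbol u$. Expand the squares in the first line of (6) around $\boldsymbol\mu$. The two cross terms $\mp2\boldsymbol u^T\Phi(\boldsymbol x-\boldsymbol\mu)$ cancel, and the constant terms sum to $\lambda\|\boldsymbol u\|_2^2+\sum_i\gamma_i(\boldsymbol\phi_i^T\boldsymbol u)^2=\boldsymbol y^T\Sigma^{-1}\boldsymbol y$. ∎

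### 2.2 The Main Theorem

**Theorem 1** (Theorem 2 of [12]). Let $\Phi$, $\boldsymbol y$ and $\lambda>0$ be arbitrary.

(i) The penalty $h^*(\boldsymbol x^2)$ is jointly concave and non-decreasing as a function of $|\boldsymbol x|$, and also as a function of $\boldsymbol x^2$.

(ii) Every ARD estimate (3) solves the MAP problem

$$\min_{\boldsymbol x}\ \|\boldsymbol y-\Phi\boldsymbol x\|_2^2+\lambda h^*(\boldsymbol x^2). \tag{7}$$

If no column of $\Phi$ is zero, then conversely every solution of (7) is an ARD estimate.

The statement in [12] speaks of concavity and monotonicity in $\boldsymbol x$. Since the penalty is even, this refers to the magnitudes, as the proof sketch there confirms. The converse must exclude zero columns because (7) does not depend on their weights.

To prove (i), substitute $\gamma_i=|x_i|/w_i$ with $w_i>0$ in (4). This does not change the infimum. If $x_i\ne0$, the substitution reaches every positive $\gamma_i$. If $x_i=0$, it gives $\gamma_i=0$, which is optimal because $\gamma_i$ then enters only through the non-decreasing function $f$. In both cases $x_i^2/\gamma_i=w_i|x_i|$, so

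$$\boxed{\;h^*(\boldsymbol x^2)=\inf_{\boldsymbol w>0}\left[\sum_iw_i|x_i|+f\!\left(\frac{|x_1|}{w_1},\dots,\frac{|x_m|}{w_m}\right)\right].\;} \tag{8}$$

By Lemma 1, for each $\boldsymbol w$ the bracket is concave and non-decreasing in $|\boldsymbol x|$, and is at least $f(0)$. An infimum preserves these properties. The claim about $\boldsymbol x^2$ follows in the same way from (4), whose bracket is affine and increasing in $\boldsymbol x^2$.

To prove (ii), note that the cost in (7), divided by $\lambda$, is $J(\boldsymbol x)\triangleq\inf_{\boldsymbol\gamma\ge0}\mathcal L(\boldsymbol\gamma,\boldsymbol x)$. If $\boldsymbol\gamma_*$ minimizes (2), then Lemma 2 gives, for every $\boldsymbol x$,

$$J(\boldsymbol x)\ \ge\ \mathcal L(\boldsymbol\gamma_*)\ =\ \mathcal L(\boldsymbol\gamma_*,\boldsymbol x_{\rm ARD})\ \ge\ J(\boldsymbol x_{\rm ARD}). \tag{9}$$

If no column is zero, the growth of $f$ ensures that $\boldsymbol\gamma_*$ exists and that the infimum defining $J(\boldsymbol x)$ is attained at some $\boldsymbol\gamma$. For a minimizer $\boldsymbol x$ of $J$, (9) then gives $\mathcal L(\boldsymbol\gamma_*)=\mathcal L(\boldsymbol\gamma,\boldsymbol x)\ge\mathcal L(\boldsymbol\gamma)$. So $\boldsymbol\gamma$ minimizes (2), and the equality case of Lemma 2 gives $\boldsymbol x=\boldsymbol\mu(\boldsymbol\gamma)$. ∎

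### 2.3 Benefits of Rescaling

Starting from the same Lemma 1, the dual proof of (i) takes four steps:

Step 1: Introduce a second conjugate, $g^*$, and invoke concave duality to write $f(\boldsymbol\gamma)=\inf_{\boldsymbol z}[\boldsymbol z^T\boldsymbol\gamma-g^*(\boldsymbol z)]$.

Step 2: Check that the slopes can be restricted to $\boldsymbol z\ge0$.

Step 3: Insert this representation in (4) and exchange the two infima.

Step 4: Solve the inner problems, obtaining $\inf_{\gamma_i}(x_i^2/\gamma_i+z_i\gamma_i)=2z_i^{1/2}|x_i|$.

Only then does the penalty appear as an infimum of concave, non-decreasing functions of $|\boldsymbol x|$. Equation (8) reaches the same point with a single substitution, and needs no supporting hyperplanes, gradients or inner problem.

The substitution has a clear antecedent: the minimizer in Step 4 is $\gamma_i=z_i^{-1/2}|x_i|$, which appears in [12, Lemma 2]. What we have not seen before is its use as a change of variables in (4), with $f$ left intact. Concavity of an infimum requires only concave functions under the infimum, so there is no need to make them linear first.

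## 3 Global Convergence of Re-Weighted $\ell_1$ Minimization

Write $q(\boldsymbol\gamma)\triangleq\boldsymbol y^T\Sigma(\boldsymbol\gamma)^{-1}\boldsymbol y$ and $\Sigma_k\triangleq\Sigma(\boldsymbol\gamma_{(k)})$, and assume that no column of $\Phi$ is zero. The algorithm of [12], implemented there as a sequence of weighted Lasso problems, is

$$\boldsymbol\gamma_{(k+1)}\in\arg\min_{\boldsymbol\gamma\ge0}\ \boldsymbol z_{(k)}^T\boldsymbol\gamma+q(\boldsymbol\gamma),\qquad\boldsymbol z_{(k)}\triangleq\nabla f(\boldsymbol\gamma_{(k)})={\rm diag}\big[\Phi^T\Sigma_k^{-1}\Phi\big]>0. \tag{10}$$

Theorem 1 of [12] asserts convergence to a local minimum or saddle point while allowing ties in (10). Read literally, this is false. With $\Phi=[1\ \ 1]$, $\lambda=1$ and $y=\sqrt2$, the iterates may alternate forever between $(1,0)$ and $(0,1)$. Part (i) below is the limit-point statement at which the argument in [12] aims. Part (ii) shows that ties are the only obstruction to the literal statement.

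**Theorem 2.** For any $\boldsymbol\gamma_{(0)}\ge0$ and any choices in (10):

(i) The cost $\mathcal L(\boldsymbol\gamma_{(k)})$ is non-increasing and the iterates are bounded. Every limit point is stationary, meaning $\partial_i\mathcal L\ge0$ and $\gamma_i\partial_i\mathcal L=0$ for all $i$, and is a local minimum or saddle point.

(ii) The sequences $\Sigma_k$ and $\boldsymbol z_{(k)}$ converge. If (10) has a unique solution at the limiting weights, then $\boldsymbol\gamma_{(k)}$ converges.

Part (i) follows the majorization argument of [8]. Let $U(\boldsymbol\gamma;\boldsymbol\gamma')\triangleq f(\boldsymbol\gamma')+\nabla f(\boldsymbol\gamma')^T(\boldsymbol\gamma-\boldsymbol\gamma')+q(\boldsymbol\gamma)$. By Lemma 1 and (10),

$$\mathcal L(\boldsymbol\gamma_{(k+1)})\le U(\boldsymbol\gamma_{(k+1)};\boldsymbol\gamma_{(k)})\le U(\boldsymbol\gamma;\boldsymbol\gamma_{(k)})\qquad\text{for all }\boldsymbol\gamma\ge0. \tag{11}$$

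Taking $\boldsymbol\gamma=\boldsymbol\gamma_{(k)}$ shows that the cost is non-increasing. Since $f\le\mathcal L$, the iterates are bounded and the cost has a finite limit $\mathcal L_\infty$. Along a subsequence converging to $\bar{\boldsymbol\gamma}$, (11) yields $U(\bar{\boldsymbol\gamma};\bar{\boldsymbol\gamma})=\mathcal L_\infty\le U(\boldsymbol\gamma;\bar{\boldsymbol\gamma})$. Thus $\bar{\boldsymbol\gamma}$ minimizes $U(\cdot\,;\bar{\boldsymbol\gamma})$, whose gradient there is $\nabla\mathcal L(\bar{\boldsymbol\gamma})$, so $\bar{\boldsymbol\gamma}$ is stationary.

It is not a local maximum. Put $a=\boldsymbol\phi_1^T\Sigma^{-1}\boldsymbol\phi_1>0$ and $b=\boldsymbol\phi_1^T\Sigma^{-1}\boldsymbol y$ at $\bar{\boldsymbol\gamma}$, so that $a-b^2=\partial_1\mathcal L\ge0$. By the rank-one update formulas (as in [11]), raising $\bar\gamma_1$ by $\delta>0$ changes $\mathcal L$ by

$$\log(1+\delta a)-\frac{\delta b^2}{1+\delta a}\ \ge\ \log(1+\delta a)-\frac{\delta a}{1+\delta a}\ >\ 0.$$

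Part (ii) applies the finite-length method of [1, 2] to the covariances. It uses the Łojasiewicz inequality [4]: if $F$ is real-analytic near $\bar{\boldsymbol\theta}$, there are $\alpha\in(0,1)$ and $C>0$ such that $|F(\boldsymbol\theta)-F(\bar{\boldsymbol\theta})|^\alpha\le C\|\nabla F(\boldsymbol\theta)\|$ on a neighborhood of $\bar{\boldsymbol\theta}$.

Put $r_k=\mathcal L(\boldsymbol\gamma_{(k)})-\mathcal L_\infty$ and $d_k=\|\Sigma_{k+1}-\Sigma_k\|_{\mathcal F}$, and let $c,C$ denote positive constants independent of $k$. With $\eta_j$ as in (5) for the pair $\boldsymbol\gamma_{(k)},\boldsymbol\gamma_{(k+1)}$, (11) gives

$$r_k-r_{k+1}\ge U(\boldsymbol\gamma_{(k+1)};\boldsymbol\gamma_{(k)})-\mathcal L(\boldsymbol\gamma_{(k+1)})=\sum_j\big[\eta_j-\log(1+\eta_j)\big]\ge c\,d_k^2. \tag{12}$$

The last step holds because the $\Sigma_k$ are bounded and $\Sigma_k\succeq\lambda I$.

Next take the analytic function $F(\boldsymbol\theta)=\mathcal L(\boldsymbol\theta^2)$ on $\mathbb R^m$, and set $\boldsymbol\theta_{(k)}=\boldsymbol\gamma_{(k)}^{1/2}$. For $k\ge1$, optimality in (10) gives $\partial_iq(\boldsymbol\gamma_{(k)})=-z_{(k-1),i}$ whenever $\theta_{(k),i}>0$. Therefore

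$$\partial_iF(\boldsymbol\theta_{(k)})=2\theta_{(k),i}\big(z_{(k),i}-z_{(k-1),i}\big),\qquad\text{so}\qquad\|\nabla F(\boldsymbol\theta_{(k)})\|\le Cd_{k-1}.$$

The limit points of $\boldsymbol\theta_{(k)}$ form a compact set on which $F=\mathcal L_\infty$. Cover it with finitely many Łojasiewicz neighborhoods and take the largest exponent $\alpha$. Then $r_k^\alpha\le Cd_{k-1}$ for all large $k$.

Finally, let $\Delta_k=r_k^{1-\alpha}-r_{k+1}^{1-\alpha}$. Concavity of $t^{1-\alpha}$ gives $(1-\alpha)(r_k-r_{k+1})\le r_k^\alpha\Delta_k$. With (12) this yields $d_k^2\le Cd_{k-1}\Delta_k$, and hence $2d_k\le d_{k-1}+C\Delta_k$ for large $k$. The $\Delta_k$ telescope, so summing shows that $\sum_kd_k<\infty$. Thus $\Sigma_k$ converges, and so does $\boldsymbol z_{(k)}$. By the proof of (i), every limit point of the bounded sequence $\boldsymbol\gamma_{(k)}$ solves (10) at the limiting weights, which gives the last claim. ∎

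## 4 Extensions

Because (8) leaves $f$ intact, other properties of $f$ pass directly to the penalty. For example, [12] notes strict concavity when $\Phi^T\Phi=I$, where the penalty has a closed form. No closed form is required.

**Corollary 1.** If the matrices $\boldsymbol\phi_i\boldsymbol\phi_i^T$ are linearly independent, then $h^*(\boldsymbol x^2)$ is strictly concave in $|\boldsymbol x|$.

Under this hypothesis, $\boldsymbol\gamma\ne\boldsymbol\gamma'$ forces some $\eta_j\ne0$ in (5). Hence $f$, and every bracket in (8), is strictly concave. No column is zero, so (4) is attained over $\boldsymbol\gamma\ge0$, and therefore (8) is attained. At an interior point of a segment, choose the attaining $\boldsymbol w$. Its bracket there strictly exceeds the corresponding average of its endpoint values, and those values are at least the values of the penalty. ∎

The hypothesis allows overcomplete dictionaries with up to $n(n+1)/2$ columns.

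The derivation of (8) uses only continuity and monotonicity of $f$, and $f$ cancels from the two sides of (6). Theorem 1 therefore holds unchanged when a hyperprior adds a continuous, concave, non-decreasing term to $f$, recovering a criterion stated in [15]. If the modified $f$ is continuous, non-decreasing and merely quasi-concave, then (8) shows that the penalty is quasi-concave in $|\boldsymbol x|$. In that case the hyperplane representation of Step 1 need not exist at all.

## 5 Discussion

The MAP interpretation of ARD rests on two observations. Completing a square shows that the ARD and MAP costs are partial minima of one function, as Wipf and Nagarajan found. Rescaling each variance by the magnitude of its coefficient shows that the penalty inherits its shape from the log-determinant. The second observation is the simplification offered here, and it removes duality from the proof. For the convergence theorem we claim a corrected statement and a complete argument, but no new technique. The comparison with factorial priors in [12, Theorem 3] is a separate result that we have not revisited.
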